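# The Statistical Price of Distributional Robustness over Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for distributionally robust optimization usually control an entire loss class, whereas the sharpest guarantees for empirical risk minimization (ERM) are local. We determine what an oracle inequality for ERM implies about the robust problem. For every bounded convex loss, every $f$-divergence and every radius, we turn the rate of ERM into a rate for the robust risk by solving one scalar equation. No bound on the complexity of the class is needed. If ERM has rate $(d/n)^a$, the worst-case robust rate over a Cressie–Read ball of order $k$ is $(d/n)^{1/(k_*-1+1/a)}+n^{-1/2}$ up to logarithms, where $k_*=k/(k-1)$. We prove matching lower bounds for these balls, and for every divergence when the ERM rate is no faster than $n^{-1/2}$. Under the same assumptions, the worst-case error of the usual plug-in estimator need not tend to zero. Our upper bound comes instead from a contraction principle for learning rates, which we prove by a martingale argument on the adversary's weights.

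## 1 Introduction

Let $\ell:\Theta\times\mathcal X\to[0,1]$ be a loss and $P$ a data-generating distribution. To protect against distributional shift and poor performance on latent subpopulations, Duchi and Namkoong [6] study the problem of minimizing

$$
\mathcal R_f(\theta;P):=\sup_{Q\ll P}\big\{\mathbb E_Q[\ell(\theta;X)]: D_f(Q\|P)\le\rho\big\},
\qquad D_f(Q\|P):=\int f\Big(\frac{dQ}{dP}\Big)dP. \tag{1}
$$

Their plug-in estimator replaces $P$ by the empirical measure. For Cressie–Read divergences of order $k$ they show that it converges at rate $n^{-1/(k_*\vee2)}$, up to logarithms, with a constant governed by sup-norm covering numbers of the loss class. They leave open general divergences, the dependence on dimension, and the use of localized complexities and contraction inequalities.

Behind these questions is a more basic one. Suppose we know how much data ERM needs to learn a model that is good on average. How much is needed to learn a robust one? Covering bounds do not answer this, because ERM can converge much faster than the loss class converges uniformly.

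We answer the question for convex losses. Suppose ERM satisfies an oracle inequality with rate $r(\cdot)$. Let $q(p)$ be the largest mass that the ball in (1) can give an event of probability $p$, and solve

$$
q(p)=r\Big(\frac{np}{q(p)}\Big) \tag{2}
$$

for $p$. Call the common value $\omega_n$. We show that the robust risk can be minimized at rate $\omega_n$, up to logarithms and a term that depends only on $f$, $\rho$ and $n$ (Section 3). For every $f$, $\rho$ and $r$, no estimator improves on $\omega_n$ in the worst case (Section 4).

Equation (2) balances two errors. Capping likelihood ratios at $W=q(p)/p$ changes the robust risk by at most $q(p)$. If the worst-case reweighting were *known*, rejection sampling would supply $n/W$ observations from it, and ERM on these would have error $r(n/W)$. Our upper bound says that an unknown reweighting, chosen in response to the fitted model, costs essentially no more. For a fixed radius and up to logarithms, the resulting worst-case rates are as follows.

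| ERM rate | CVaR at level $\alpha$ | $\chi^2$ ball | Cressie–Read ball |
|---|---|---|---|
| $d/n$ | $d/(\alpha n)+(\alpha n)^{-1/2}$ | $(d/n)^{1/2}$ | $(d/n)^{1/k_*}+n^{-1/2}$ |
| $(d/n)^{1/2}$ | $(d/(\alpha n))^{1/2}$ | $(d/n)^{1/3}$ | $(d/n)^{1/(k_*+1)}$ |

A finer analysis of the plug-in estimator cannot give these rates. Whenever $f(0)<\infty$, its worst-case excess risk under our assumptions stays above a positive constant (Section 4.2). The worst-case distribution can ignore part of the sample, and the plug-in estimator is then free to overfit there.

**Related Work.** Lee, Park and Shin [11] bound the excess conditional value-at-risk (CVaR) and related criteria by global Rademacher averages. For the zero-one loss, Zhou and Liu [19] treat $\chi^2$ balls, and Aigner-Horev, Rosenberg and Weiss [1] obtain nearly sharp bounds for VC classes under all Cressie–Read balls. For that loss the robust risk is a monotone function of the average loss, so ERM already minimizes its empirical version. Li [13] studies estimation of the robust risk of one fixed loss for general divergences. We borrow his truncation of likelihood ratios and his restriction of the dual variables. Levy et al. [12] give dimension-free guarantees for Lipschitz convex losses by gradient methods. Game-theoretic reductions [5, 18] reach accuracy $\epsilon$ with about $\epsilon^{-2}$ calls to a weighted learner, and their statistical use relies on fresh data for each call or on uniform convergence. We know of no earlier result that transfers an arbitrary ERM rate to problem (1) at the optimal cost.

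Our proof uses three established ideas. The estimator solves a system of leave-one-out inequalities, as in the one-inclusion strategy of Haussler, Littlestone and Warmuth [8]; see [2] for the role of compactness in such constructions. Revealing random coordinates until a potential stops changing resembles the conditioning arguments of Montanari [14] and Raghavendra and Tan [15]. Finally, Shalev-Shwartz et al. [16] showed by resampling that learnability forces the empirical optimal value to converge. Lemma 3 is a sharper form of their argument.

**Notation.** For a finite signed measure $\nu$, write $\nu\ell_\theta=\int\ell(\theta;x)\,d\nu(x)$ and $h(\nu)=\inf_\theta\nu\ell_\theta$. The function $h$ is concave and positively homogeneous, hence superadditive. We write $|\nu|$ for the mass of a nonnegative measure and $Q_m$ for the empirical measure of $m$ independent draws from $Q$. The letters $c,C$ denote positive universal constants.

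## 2 Formulation

Throughout, $\rho>0$, and $f:\mathbb R\to[0,\infty]$ is convex, lower semicontinuous, finite near $1$ and infinite on $(-\infty,0)$, with $f(1)=0$. For a random variable $Y\in[0,1]$, let $\mathcal R_f(Y)$ be its worst-case expectation as in (1). We use the duality formula ([17, Section 3.2], [6, Proposition 1])

$$
\mathcal R_f(Y)=\inf_{\lambda>0,\ \eta\in\mathbb R}\Big\{\mathbb E\sup_{u\ge0}\big[u(Y-\eta)-\lambda f(u)\big]+\lambda\rho+\eta\Big\}. \tag{3}
$$

We also need a standard representation in the style of Kusuoka [9]. Let $\mathcal G$ consist of the concave functions $g(p)=\int_0^pw$, where $w$ is a nonincreasing probability density on $[0,1]$ with $\int_0^1f(w)\le\rho$.

**Lemma 1.** *For $Y\in[0,1]$, we have $\mathcal R_f(Y)=\sup_{g\in\mathcal G}\int_0^1g(\mathbb P(Y>t))\,dt$.*

The proof is in Section A.1. In particular, the robust risk of a Bernoulli$(p)$ variable is $q(p)=\sup_{g\in\mathcal G}g(p)$. Thus $p\le q(p)\le1$, the function $q$ is nondecreasing, and $q(p)/p$ is nonincreasing.

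**Divergence families.** The Cressie–Read divergence of order $k\in(1,\infty)$ has $f_k(t)=(t^k-kt+k-1)/(k(k-1))$. With $p_0=(1+k(k-1)\rho)^{-1/(k-1)}$, direct calculation and Hölder's inequality give

$$
q(p_0)=1,\qquad q(p)\le(p/p_0)^{1/k_*}. \tag{4}
$$

The two-point calculation in [6] shows that $q(p)\asymp p^{1/k_*}$, with constants depending on $k$ and $\rho$. CVaR at level $\alpha\in(0,1)$ corresponds to $f=0$ on $[0,1/\alpha]$ and $f=\infty$ elsewhere. Then $q(p)=\min\{1,p/\alpha\}$, so (4) holds with $p_0=\alpha$ and $k_*=1$.

Our first assumption concerns the loss.

**Assumption A (Convexity).** *The set $\Theta$ is a nonempty compact convex subset of a Hausdorff topological vector space, and $\ell(\theta;x)\in[0,1]$ is convex and lower semicontinuous in $\theta$. Either $\mathcal X$ is countable, or $\Theta$ is metrizable and $\ell$ is continuous in $\theta$ and measurable in $x$.*

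The last sentence serves only to make our estimator measurable.

Call $r:(0,\infty)\to(0,1]$ a *rate* if $r=1$ on $(0,1]$, $r$ is nonincreasing, and $x\,r(x)$ is nondecreasing. Then $r(x/A)\le A\,r(x)$ for $A\ge1$, and $r(x)\ge1/x$ for $x\ge1$. The main examples are $r(x)=\min\{1,(d/x)^a\}$ with $d\ge1$ and $0<a\le1$.

**Assumption B (Oracle inequality for ERM).** *There are a rate $r$ and a constant $L\ge1$ such that, for every finitely supported distribution $Q$ and every integer $m\ge1$,*

$$
\mathbb E\sup_{\theta\in\Theta}\Big\{\big[Q\ell_\theta-h(Q)\big]-L\big[Q_m\ell_\theta-h(Q_m)\big]\Big\}\le r(m). \tag{5}
$$

In words, any procedure that minimizes the empirical risk to expected accuracy $\epsilon$ has expected excess risk at most $L\epsilon+r(m)$. The assumption involves only average losses.

### 2.1 Examples

**Example 1 (Global complexity).** If the Rademacher complexity of the loss class is at most $r(m)$ under every distribution, symmetrization gives (5) with $L=1$ and a constant multiple of $r$.

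**Example 2 (Local complexity).** Let $\theta_Q$ minimize $Q\ell_\theta$. Suppose that the excess losses $\ell_\theta-\ell_{\theta_Q}$ have second moment at most a constant times their mean. Bartlett, Bousquet and Mendelson [3, Theorem 3.3] show that, with probability at least $1-e^{-z}$, all $\theta$ satisfy

$$
Q(\ell_\theta-\ell_{\theta_Q})\le2Q_m(\ell_\theta-\ell_{\theta_Q})+O(r_m^\star+z/m),
$$

where $r_m^\star$ is the fixed point of a sub-root bound on the local Rademacher averages. Since $h(Q_m)\le Q_m\ell_{\theta_Q}$, a bound on $r_m^\star$ that is uniform in $Q$ gives (5) with $L=2$. For least squares over a compact convex subset of $\mathbb R^d$, with residuals bounded by one, the rate is $\min\{1,Cd/m\}$.

## 3 Convergence Guarantees

Define the minimax robust excess risk

$$
\mathfrak M_n(f,\ell):=\inf_{\widehat\theta}\sup_P\ \mathbb E_{P^n}\Big[\mathcal R_f(\widehat\theta;P)-\inf_{\theta\in\Theta}\mathcal R_f(\theta;P)\Big],
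$$

where $P$ ranges over all distributions on $\mathcal X$. Equation (2) has a solution $p\in(0,1]$, and all solutions give the same value $\omega_n$ (Section A.2). We also set

$$
e_n:=\sup_{0<p\le1}q(p)\min\{1,(np)^{-1/2}\}.
$$

This quantity measures the error in estimating the robust risk of a single model. It does not depend on $\ell$ or $\Theta$.

**Theorem 1.** *Under Assumptions A and B, for every $f$, $\rho$ and $n$,*

$$
\mathfrak M_n(f,\ell)\le CL^2\log^2(2n)\,\omega_n+C\sqrt{\log(2n)}\;e_n .
$$

The proof is in Section B.4. If $r(x)\ge x^{-1/2}$ for $x\ge1$, then $e_n\le\omega_n$. Indeed, each term in the supremum defining $e_n$ is then at most $\min\{q(p),r(np/q(p))\}$, which is at most $\omega_n$ by Section A.2.

Combining Theorem 1 with Theorem 3 below gives the rates announced in the introduction.

**Corollary 1.** *Fix a Cressie–Read ball or a CVaR level, and fix $L\ge2$ and $a\in(0,1]$. Let $1\le d\le n$ and $r(x)=\min\{1,(d/x)^a\}$. Then*

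$$
\Big(\frac dn\Big)^{\frac1{k_*-1+1/a}}+\frac1{\sqrt n}
\ \lesssim\ \sup_\ell\mathfrak M_n(f,\ell)\ \lesssim\
\log^2(2n)\bigg[\Big(\frac dn\Big)^{\frac1{k_*-1+1/a}}+\frac1{\sqrt n}\bigg].
$$

*The supremum is over all problems satisfying Assumptions A and B, and the implied constants do not depend on $d$ or $n$.*

To obtain the corollary, substitute $q(p)\asymp p^{1/k_*}$ into (2), and note that $e_n\asymp n^{-1/k_*}+n^{-1/2}\lesssim\omega_n+n^{-1/2}$. For CVaR we have exactly $\omega_n=r(\alpha n)$ and $e_n=\min\{1,(\alpha n)^{-1/2}\}$. In the least-squares problem of Example 2, therefore, $\widetilde O(\alpha^{-1}(d/\epsilon+1/\epsilon^2))$ observations suffice for excess CVaR $\epsilon$. Bounds based on uniform convergence scale as $d/\epsilon^2$.

The main step toward Theorem 1 is the following result. The Ledoux–Talagrand inequality [10] says that a Lipschitz transformation of the losses preserves Rademacher complexity. We show that a convex monotone Lipschitz transformation preserves the rate of ERM, provided we may change the estimator.

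**Theorem 2 (Contraction of learning rates).** *Let Assumptions A and B hold with $\mathcal X$ countable. Let $\psi:\mathbb R\to\mathbb R$ be convex, nondecreasing and $W$-Lipschitz, where $W\ge1$. There is an estimator $\widehat\theta_\psi$ using $n$ observations such that, for every $P$ and an independent $X\sim P$,*

$$
\mathbb E\,\psi\big(\ell(\widehat\theta_\psi;X)\big)\le\inf_{\theta\in\Theta}\mathbb E\,\psi\big(\ell(\theta;X)+\delta\big)+\delta,
\qquad \delta=CL^2\log^2(2n)\,r(n/W).
$$

The proof is in Sections B.1–B.3. The Lipschitz constant enters only through the sample size $n/W$. The shift inside $\psi$ is harmless in our application, since the variable $\eta$ in (3) absorbs it.

The idea is as follows. By convex duality, it is enough to predict each $X_i$ from the other observations, against weights $w_i$ that may depend on the entire sample. Weighted ERM on the other observations is not a valid predictor, because their weights may reveal $X_i$. We instead divide the sample into random blocks and reveal them one at a time. At each step we run ERM on the first block, replacing its weights by their conditional expectations given the revealed data. The expected optimal value can only decrease as more is revealed. Within $O(L\log n)$ steps, some decrease is small compared with the total decrease so far plus the target accuracy. At that step the old minimizer is still an approximate minimizer for the updated weights. Assumption B then controls its loss on the newly revealed block, which it has never seen.

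## 4 Lower Bounds

We first show that Theorem 1 is sharp, and then that the plug-in estimator does not attain it.

### 4.1 Lower bounds for all estimators

**Theorem 3.** *Let $r$ be any rate and let $n\ge1$.*

*(a) For every $f$ and $\rho$, some problem satisfying Assumptions A and B with $L=2$ has $\mathfrak M_n(f,\ell)\ge c\,\omega_n$.*

*(b) For Cressie–Read balls and CVaR, some such problem has $\mathfrak M_n(f,\ell)\ge c\,k_*^{-1}\sqrt{(1-p_0)/n}$.*

The proof is in Section C.2. By part (a), Theorem 1 is sharp up to logarithms for *every* divergence and radius whenever $r(x)\ge x^{-1/2}$ for $x\ge1$. In particular, a problem on which ERM has rate $n^{-1/2}$ can have robust rate $n^{-1/(k_*+1)}$. For every $k\in(1,\infty)$ this is slower than the rate $n^{-1/(k_*\vee2)}$ available under the covering assumptions of [6].

Theorem 3 concerns the hardest problem with a given ERM rate. For CVaR, a simple reduction gives a bound for individual problems. Let $\mathfrak M_m^0(\ell)$ denote the minimax excess risk for the average loss.

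**Proposition 1.** *Let Assumption A hold, and suppose some $x_0$ satisfies $\ell(\theta;x_0)=0$ for all $\theta$. For CVaR at level $\alpha$, we have $\mathfrak M_n(f,\ell)\ge\frac12\mathfrak M^0_{\lceil2\alpha n\rceil}(\ell)$.*

The proof is in Section C.3. Suppose that, for such a problem, the rate in Assumption B is minimax optimal and no faster than $n^{-1/2}$. Then the minimax CVaR rate of that particular problem is $r(\alpha n)$ up to logarithms.

### 4.2 Lower bounds for the plug-in estimator

**Theorem 4.** *Suppose $f(0)<\infty$ and $x\,r(x)\to\infty$. There is a constant $c_{f,\rho}>0$ with the following property. For every $n$, there is a problem satisfying Assumptions A and B with $L=2$ on which every choice of $\widehat\theta_n\in\arg\min_\theta\mathcal R_f(\theta;P_n)$ satisfies*

$$
\sup_P\ \mathbb E\Big[\mathcal R_f(\widehat\theta_n;P)-\inf_\theta\mathcal R_f(\theta;P)\Big]\ge c_{f,\rho}.
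$$

The proof is in Section C.4. The condition $f(0)<\infty$ holds for CVaR, for the Kullback–Leibler divergence, and for all Cressie–Read divergences with $k>1$.

## 5 Discussion and further work

For convex losses, the rate of ERM determines the worst-case cost of robustness through equation (2). Localized and fast rates carry over, although the plug-in estimator does not inherit them.

The main limitation is computational. Our estimator solves a convex feasibility problem with one constraint for each possible sample, and we do not know an efficient procedure with the same guarantee. The logarithmic factors may be improvable. For rates faster than $n^{-1/2}$, we have shown the term $e_n$ to be necessary only for Cressie–Read balls and CVaR.

Assumption B is distribution-free and is specific to ERM. Some convex problems can be learned only by other methods [16], and we leave open whether equation (2) describes the cost of robustness for them.

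## A Proof of Duality Results

### A.1 Proof of Lemma 1

By (3), $\mathcal R_f(Y)$ depends only on the law of $Y$. Realize $Y$ as a nonincreasing function on $[0,1]$ with Lebesgue measure. Rearranging a density $w$ in nonincreasing order preserves $\int f(w)$ and does not decrease $\int wY$. For such $w$, Fubini's theorem gives $\int wY=\int_0^1g(\mathbb P(Y>t))\,dt$ with $g(p)=\int_0^pw$. ∎

### A.2 Solutions of equation (2)

The monotonicity properties of $q$ and $r$ make both functions continuous on their positive domains. The left side of (2) is nondecreasing in $p$, and the right side is nonincreasing. At $p=1$ the left side is at least the right side.

For small $p$ the reverse inequality holds. If $q(0+)=0$, this is because the right side is at least $r(n)>0$. If $q(0+)>0$, it is because the right side equals $1$ for small $p$. Hence a solution exists, and by monotonicity

$$
\omega_n=\max_{0<p\le1}\min\{q(p),r(np/q(p))\}.
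$$

### A.3 A finite family of Lipschitz dual functions

Fix $p\in(0,1]$ and let $W=q(p)/p\ge1$. For $\lambda>0$ and $\eta\in\mathbb R$, define

$$
\psi_{\lambda,\eta}(t):=\sup_{0\le u\le W}\{u(t-\eta)-\lambda f(u)\}+\lambda\rho+\eta .
$$

This function is convex, nondecreasing and $W$-Lipschitz. Let $\Psi_n$ be the family obtained from $\lambda=i/(n\rho)$ and $\eta=j/n$ with integers $1\le i,j\le2n$.

**Lemma 2.** *Let $Y\in[0,1]$.*

*(a) Every $\psi\in\Psi_n$ satisfies $\mathcal R_f(Y)\le\mathbb E\psi(Y)+q(p)$.*

*(b) For every $\delta\in[0,1]$, some $\psi\in\Psi_n$ satisfies $\mathbb E\psi(Y+\delta)\le\mathcal R_f(Y)+\delta+3/n$.*

*Proof.* (a) Work on $[0,1]$ as in Section A.1, and let $w$ be a feasible nonincreasing density. For $z>p$ we have $w(z)\le p^{-1}\int_0^pw\le W$. Hence $\int(w-W)_+\le q(p)$. The function $u=w\wedge W$ satisfies $\int u\le1$ and $\int f(u)\le\rho$, because $f$ is nondecreasing on $[1,\infty)$. Since $\eta\ge0$,

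$$
\mathbb E\psi_{\lambda,\eta}(Y)\ge\int uY+\eta\Big(1-\int u\Big)+\lambda\Big(\rho-\int f(u)\Big)\ge\int wY-q(p).
$$

(b) By (3), there are $\lambda>0$ and $\eta$ with $\mathbb E\psi_{\lambda,\eta}(Y)\le\mathcal R_f(Y)+1/n$. The difference $\psi_{\lambda,\eta}(t)-t$ is a convex function of $t-\eta$, and it attains its minimum $\lambda\rho$ at zero. Thus $\lambda\rho\le2$, and we may take $\eta\in[0,1]$. Next,

$$
\psi_{\lambda,\eta+\delta}(t+\delta)=\psi_{\lambda,\eta}(t)+\delta .
$$

Increasing $\lambda$ by $s$ increases $\psi$ by at most $s\rho$, and increasing $\eta$ by $s$ increases it by at most $s$. Rounding $\lambda$ and $\eta+\delta$ up to the grid therefore costs at most $2/n$. ∎

## B Proof of Upper Bounds

### B.1 Two consequences of the oracle inequality

**Lemma 3.** *For every finitely supported $Q$ and every $m\ge1$,*

$$
h(Q)-\mathbb Eh(Q_m)\le(1+2\lceil\log_2m\rceil)\,r(m).
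$$

*Proof.* Put $\Delta(N)=N(h(Q)-\mathbb Eh(Q_N))$ and $M_j=\max_{N\le2^j}\Delta(N)$, so that $M_0\le1$. Let $N\le2^{j+1}$. Draw $X_1,\dots,X_N$ from $Q$, sample $2^j$ indices uniformly with replacement, and let $\widehat\theta$ be an empirical minimizer on the resample. Applying (5) to $Q_N$ gives

$$
\mathbb E\sum_{i\le N}\ell(\widehat\theta;X_i)\le N\,\mathbb Eh(Q_N)+Nr(2^j).
$$

Now condition on the sampled indices, and let $I$ be the set of distinct ones. For $i\notin I$, the point $X_i$ is independent of $\widehat\theta$, so its expected loss is at least $h(Q)$. The sum over $I$ is at least $h(\sum_{i\in I}\delta_{X_i})$, whose expectation is $|I|h(Q)-\Delta(|I|)$. The left side above is therefore at least $Nh(Q)-M_j$.

It follows that $M_{j+1}\le M_j+2^{j+1}r(2^j)$. For $j<\lceil\log_2m\rceil$ we have $2^jr(2^j)\le m\,r(m)$, and also $1\le m\,r(m)$. Summing the recursion proves the lemma. ∎

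The next lemma extends the oracle inequality to weighted samples. Define

$$
\varepsilon_m:=(6+2\lceil\log_2m\rceil)\,r(m).
$$

**Lemma 4.** *Let $m\ge1$ be an integer. Let $\widehat\nu=\sum_i\xi_i\delta_{x_i}$ be a finite sum, with fixed points $x_i$ and independent $\xi_i\in[0,1/m]$, and put $\nu=\mathbb E\widehat\nu$. Then*

$$
\mathbb E\,h\Big(\widehat\nu-\frac{\nu}{2L}\Big)\ge\Big(1-\frac1{2L}\Big)h(\nu)-(1+|\nu|)\,\varepsilon_m .
$$

*Proof.* We may assume $\nu\ne0$. Put $Q=\nu/|\nu|$, $\Lambda=m|\nu|$, and

$$
\gamma(j):=(1-1/L)h(Q)-\mathbb Eh(Q_j-Q/L).
$$

Inequality (5) is equivalent to $\mathbb Eh(Q_j-Q/L)\ge\mathbb Eh(Q_j)-h(Q)/L-r(j)/L$. Lemma 3 then gives $\gamma(j)\le(2+2\lceil\log_2j\rceil)r(j)$. For $j\ge m$, the measure $Q_j$ is the average of the empirical measures of its $m$-point subsamples, so $\gamma(j)\le\gamma(m)$ by concavity. Using $j\,r(j)\le m\,r(m)$ for $j\le m$, we get, for all $j\ge1$,

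$$
j\gamma(j)\le(m+j)(2+2\lceil\log_2m\rceil)\,r(m). \tag{6}
$$

A variable in $[0,1]$ is dominated in convex order by a Poisson variable with the same mean. Indeed, the chord of a convex function through $0$ and $1$ lies above the function on $[0,1]$ and below it at the integers. Since $h$ is concave, replacing the variables $m\xi_i$ one at a time by independent Poisson variables can only decrease the expectation in the lemma. After this replacement, $m\widehat\nu$ has the law of $JQ_J$ with $J\sim\mathrm{Poisson}(\Lambda)$.

It therefore suffices to show $\mathbb E\Gamma(J)\le(m+\Lambda)\varepsilon_m$, where

$$
\Gamma(j):=\Big(j-\frac\Lambda{2L}\Big)h(Q)-\mathbb E\,h\Big(jQ_j-\frac\Lambda{2L}Q\Big).
$$

If $j\ge\Lambda/2$, write the argument of $h$ as $j(Q_j-Q/L)+(j-\Lambda/2)Q/L$. Superadditivity gives $\Gamma(j)\le j\gamma(j)$. If $j<\Lambda/2$, then $\Gamma(j)\le\Lambda$, and Chebyshev's inequality gives $\mathbb P(J<\Lambda/2)\le4/\Lambda$. By (6),

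$$
\mathbb E\Gamma(J)\le(m+\Lambda)(2+2\lceil\log_2m\rceil)r(m)+4 .
$$

This proves the claim, since $4\le4m\,r(m)$. ∎

### B.2 Prediction against weights that depend on the whole sample

Fix $N\ge2$. A *leave-one-out rule* is a collection of maps $\theta^{(i)}:\mathcal X^{N-1}\to\Theta$ for $1\le i\le N$. We write $x_{-i}$ for $x\in\mathcal X^N$ with its $i$th entry deleted. Let

$$
K=\lceil8L\log(2N)\rceil,\qquad m=\Big\lfloor\frac N{(K+1)W}\Big\rfloor,
$$

and assume in this subsection that $m\ge1$.

Consider any finitely supported joint law of $X\in\mathcal X^N$ and $w\in[0,W]^N$. Define

$$
\bar w=\frac1N\sum_i\mathbb Ew_i,\qquad w_i^A=\mathbb E\big[w_i\mid(X_j)_{j\in A}\big]\quad\text{for }A\subseteq\{1,\dots,N\}.
$$

Independently of $(X,w)$, draw i.i.d. uniform labels $c_1,\dots,c_N\in\{0,\dots,K\}$. For $0\le s\le K$, put

$$
A_s=\{i:c_i\le s\},\qquad
\nu_s=\frac{K+1}N\sum_{i:\,c_i=0}w_i^{A_s}\delta_{X_i},\qquad a_s=\mathbb Eh(\nu_s).
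$$

**Lemma 5.** *There is a leave-one-out rule, depending on the law of $(X,w)$, such that*

$$
\frac1N\sum_i\mathbb E\big[w_i\,\ell(\theta^{(i)}(X_{-i});X_i)\big]\le a_0+5L\varepsilon_m(1+\bar w).
$$

*Proof.* Write $\varepsilon=\varepsilon_m$, and fix $s<K$. Let $\theta_s$ minimize $\nu_s\ell_\theta$, chosen as a function of $\nu_s$. Given the labels, $\theta_s$ depends only on $(X_j)_{j\in A_s}$. The tower property gives

$$
\mathbb E[\nu_{s+1}\ell_{\theta_s}]=\mathbb E[\nu_s\ell_{\theta_s}]=a_s. \tag{7}
$$

In particular, $\bar w\ge a_0\ge a_1\ge\dots\ge a_K\ge0$.

*Step 1: the loss on the next block is attained by a leave-one-out rule.* Define

$$
\nu'=\frac{K+1}N\sum_{i:\,c_i=s+1}w_i^{A_{s+1}}\delta_{X_i},\qquad b_s=\mathbb E[\nu'\ell_{\theta_s}].
$$

By the tower property again,

$$
b_s=\frac1N\sum_i\mathbb E\big[w_i\,\ell(\theta_s;X_i)\mid c_i=s+1\big].
$$

When $c_i=s+1$, the parameter $\theta_s$ does not use $X_i$. Let $\theta^{(i)}(X_{-i})$ be the average of $\theta_s$ over all labelings with $c_i=s+1$, and define it arbitrarily off the support. This is a finite convex combination. By convexity, the resulting rule has weighted loss at most $b_s$.

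*Step 2: a bound on $b_s$.* Condition on $X$ and on all labels other than $0$ and $s+1$. This fixes $A_{s+1}$, and hence the weights $w_i^{A_{s+1}}$. The remaining indices receive label $0$ or $s+1$ by independent fair coins. Thus $\nu=(\nu_{s+1}+\nu')/2$ is fixed, and it is the conditional mean of $\nu_{s+1}$. Each coefficient in $\nu_{s+1}$ is at most $(K+1)W/N\le1/m$, so Lemma 4 applies conditionally.

We have $\mathbb E|\nu|=\bar w$, and $\mathbb Eh(\nu)\ge a_{s+1}$ by Jensen's inequality. Together with (7), this gives

$$
a_s-\frac1{2L}\mathbb E[\nu\ell_{\theta_s}]
\ \ge\ \mathbb E\,h\Big(\nu_{s+1}-\frac\nu{2L}\Big)
\ \ge\ \Big(1-\frac1{2L}\Big)a_{s+1}-(1+\bar w)\varepsilon .
$$

Since $b_s=2\,\mathbb E[\nu\ell_{\theta_s}]-a_s$, we obtain

$$
b_s\le a_s+(4L-2)(a_s-a_{s+1})+4L(1+\bar w)\varepsilon. \tag{8}
$$

*Step 3: choice of $s$.* Put $u_s=a_0-a_s+\varepsilon\bar w$. We claim that some $s<K$ satisfies $4L(a_s-a_{s+1})\le u_s$. Otherwise $u_{s+1}>(1+\frac1{4L})u_s$ for all $s<K$, and so

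$$
u_K>\Big(1+\frac1{4L}\Big)^K\varepsilon\bar w\ge2N\varepsilon\bar w\ge(1+\varepsilon)\bar w,
$$

where the last step uses $\varepsilon\ge1/m\ge1/N$. This contradicts $a_0-a_K\le\bar w$.

For such an $s$, inequality (8) gives $b_s\le a_0+\varepsilon\bar w+4L(1+\bar w)\varepsilon$, which proves the lemma. ∎

### B.3 Proof of Theorem 2

Take $N=n+1$, with $K$ and $m$ as above. If $m=0$, then $r(n/W)\ge1/(K+1)$. In that case the value of $\delta$ in the theorem is at least $1$ for a suitable $C$, and any estimator works.

Otherwise $m\ge n/(2(K+1)W)$, so

$$
\delta_0:=5L\varepsilon_m\le CL^2\log^2(2n)\,r(n/W).
$$

For $x\in\mathcal X^N$, let $H(x)=\min_\theta\frac1N\sum_i\psi(\ell(\theta;x_i)+\delta_0)$. We will find one leave-one-out rule such that

$$
\frac1N\sum_i\psi\big(\ell(\theta^{(i)}(x_{-i});x_i)\big)\le H(x)+\delta_0\qquad\text{for every }x\in\mathcal X^N. \tag{9}
$$

This suffices. Take expectations in (9) under $P^N$, and set $\widehat\theta_\psi=\frac1N\sum_i\theta^{(i)}(X_1,\dots,X_n)$. The theorem then follows from the convexity of $\psi\circ\ell$ and the bound $\mathbb EH(X_1,\dots,X_N)\le\inf_\theta\mathbb E\psi(\ell(\theta;X_1)+\delta_0)$.

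The conjugate $\psi^*$ has domain $U\subseteq[0,W]$, and $\psi(t)=\sup_{u\in U}\{ut-\psi^*(u)\}$. Thus (9) asks that

$$
F_{x,w}:=\frac1N\sum_i\Big[w_i\,\ell(\theta^{(i)}(x_{-i});x_i)-\psi^*(w_i)\Big]-H(x)-\delta_0\le0
$$

for all $x\in\mathcal X^N$ and $w\in U^N$. The set of rules is a product of copies of $\Theta$, hence compact and convex. Each $F_{x,w}$ is a convex, lower semicontinuous function of the rule. By the finite intersection property, it is enough to make any finite collection of these functions smaller than any given $\tau>0$.

We use the following theorem of the alternative [7]. If finitely many real convex functions on a convex set cannot simultaneously be made smaller than $\tau$, then some convex combination of them is at least $\tau$ everywhere. A convex combination of the $F_{x,w}$ is a finitely supported law of $(X,w)$. So it remains to find, for each such law, a rule with $\mathbb EF_{X,w}\le0$.

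Take the rule from Lemma 5, and let $\theta_X$ attain $H(X)$. Since $h(\nu_0)\le\nu_0\ell_{\theta_X}$ and $\mathbb E|\nu_0|=\bar w$, the Fenchel–Young inequality gives

$$
\begin{aligned}
a_0+\delta_0\bar w
&\le\frac{K+1}N\,\mathbb E\sum_{i:\,c_i=0}w_i^{A_0}\big(\ell(\theta_X;X_i)+\delta_0\big)\\
&\le\frac{K+1}N\,\mathbb E\sum_{i:\,c_i=0}\Big[\psi\big(\ell(\theta_X;X_i)+\delta_0\big)+\psi^*(w_i^{A_0})\Big]\\
&\le\mathbb EH(X)+\frac1N\sum_i\mathbb E\psi^*(w_i).
\end{aligned}
$$

The last step uses Jensen's inequality for $\psi^*$ and the independence of the labels from $(X,w)$. Lemma 5 now gives $\mathbb EF_{X,w}\le0$. ∎

### B.4 Proof of Theorem 1

Note that $e_n\ge n^{-1/2}$. We may therefore assume $n\ge2$, and terms of order $1/n$ can be absorbed into the bound.

We may also assume that $\mathcal X$ is countable. In the other case of Assumption A, the map $x\mapsto\ell(\cdot;x)$ is measurable into the separable space $C(\Theta)$. We can thus round $x$ measurably to a countable subset of $\mathcal X$ while changing every loss by at most $1/n$. Every robust risk then changes by at most $1/n$, and Assumption B holds on the subset.

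Let $p$ solve (2) and put $W=q(p)/p$, so that $q(p)=r(n/W)=\omega_n$. Using the first $\lfloor n/2\rfloor$ observations, compute the estimator $\widehat\theta_\psi$ of Theorem 2 for each $\psi\in\Psi_n$. Its error parameter satisfies $\delta\le CL^2\log^2(2n)\,\omega_n$. We may assume $\delta\le1$, since excess risks are at most one.

Fix $\theta\in\Theta$, and choose $\psi$ by Lemma 2(b) for $Y=\ell(\theta;X)$. Lemma 2(a) and Theorem 2 give

$$
\mathbb E\,\mathcal R_f(\widehat\theta_\psi;P)\le\mathcal R_f(\theta;P)+\omega_n+2\delta+3/n. \tag{10}
$$

We return the candidate with the smallest empirical robust risk on the remaining observations. To analyze this choice, condition on the first part of the sample. Let $S_\psi(t)$ and $\widehat S_\psi(t)$ be the population and validation probabilities of the event $\{\ell(\widehat\theta_\psi;X)>t\}$. These events induce at most $4n^2(2n+1)$ patterns on any $2n$ points.

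By the Vapnik–Chervonenkis relative deviation inequalities [4, Theorem 5.1], with probability at least $1-1/n$, all $\psi$ and $t$ satisfy

$$
|S_\psi(t)-\widehat S_\psi(t)|\le\sqrt{\kappa\max\{S_\psi(t),\widehat S_\psi(t)\}},\qquad\kappa=\frac{C\log(2n)}n .
$$

Let $g\in\mathcal G$, and let $0\le s<s'\le1$ satisfy $s'-s\le\sqrt{\kappa s'}$. Since $g$ is concave with $g(0)=0$ and $g\le q$,

$$
0\le g(s')-g(s)\le g(s')\Big(1-\frac s{s'}\Big)\le q(s')\min\Big\{1,\sqrt{\kappa/s'}\Big\}\le C\sqrt{\log(2n)}\;e_n .
$$

By Lemma 1, the empirical and population robust risks of every candidate then differ by at most $C\sqrt{\log(2n)}\,e_n$. Combining this with (10) proves the theorem. ∎

## C Proof of Lower Bounds

### C.1 A family of problems on which ERM is fast

For an integer $D\ge1$, let

$$
\mathcal X=\{*\}\cup(\{1,\dots,D\}\times\{0,1\}),\qquad
\Theta=\{(t,v)\in\mathbb R^{1+D}:0\le v_j\le t\le1\text{ for all }j\}.
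$$

For $b\in(0,1]$ and $z\in[0,1]$, define the convex loss

$$
\ell(t,v;*)=b(1-t)^2+z,\qquad
\ell(t,v;(j,y))=b(1-t)^2+\tfrac34t+\tfrac14(v_j-ty)^2. \tag{11}
$$

It takes values in $[0,2]$, and we divide it by a constant in each application.

**Lemma 6.** *For the loss (11), the left side of (5) with $L=2$ is at most $11\max\{1/m,\ \min(b,D/m)\}$.*

*Proof.* The offset $z$ does not affect (5), so take $z=0$. Let $Z$ be the supremum in (5). Let $\beta$ and $\widehat\beta$ be the masses of $\mathcal X\setminus\{*\}$ under $Q$ and $Q_m$.

The parameter $0$ has constant loss $b$, so $h(Q_m)\le b$. We also have $0\le b-b(1-t)^2\le2bt$, and $\frac34t+\frac14(v_j-ty)^2\in[\frac34t,t]$. These facts give

$$
Z\le b-h(Q)+\big(2b+\beta-\tfrac32\widehat\beta\big)_+ . \tag{12}
$$

Suppose first that $\beta\ge8b$. Then $h(Q)=b$. Using $(s-s_0)_+\le s^2/(4s_0)$ for $s_0>0$, we find

$$
Z\le\tfrac32\big(\beta-\widehat\beta-\beta/6\big)_+\le\frac{9(\beta-\widehat\beta)^2}{4\beta}.
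$$

Hence $\mathbb EZ\le9/(4m)$.

Now suppose $\beta<8b$. Then (12) gives $Z\le11b$. For a second bound, let $\theta^\circ=(t^\circ,v^\circ)$ minimize $Q\ell_\theta$. Put $\tau=t-t^\circ$, and for $x=(j,y)$ put $u_x=v_j-v_j^\circ-\tau y$. The loss is quadratic, so first-order optimality yields

$$
Q(\ell_\theta-\ell_{\theta^\circ})\ge b\tau^2+\tfrac14\sum_{x\ne*}Q(x)u_x^2 .
$$

Also,

$$
2(Q-Q_m)(\ell_\theta-\ell_{\theta^\circ})\le\tfrac32|\beta-\widehat\beta|\,|\tau|+\sum_{x\ne*}|Q(x)-Q_m(x)|\,|u_x| .
$$

Since $h(Q_m)\le Q_m\ell_{\theta^\circ}$, the variable $Z$ is at most the supremum over $\theta$ of the second left-hand side minus the first. Maximizing separately over $\tau$ and each $u_x$ gives

$$
Z\le\frac{9(\beta-\widehat\beta)^2}{16b}+\sum_{x\ne*,\ Q(x)>0}\frac{(Q(x)-Q_m(x))^2}{Q(x)} .
$$

Thus $\mathbb EZ\le9/(2m)+2D/m\le7D/m$. ∎

For $\sigma\in\{0,1\}^D$, let $P_{p,\sigma}$ put mass $1-p$ on $*$ and mass $p/D$ on each point $(j,\sigma_j)$. Draw $\sigma$ uniformly, and then draw $n$ observations from $P_{p,\sigma}$. Let $\mathcal E$ be the event that at most $2np$ observations differ from $*$. Markov's inequality gives $\mathbb P(\mathcal E)\ge\frac12$.

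If $D\ge4np$, then on $\mathcal E$ at least half of the $\sigma_j$ are unobserved, and these remain uniform given the data. Every estimator $(t,v)$ therefore satisfies, on $\mathcal E$,

$$
\mathbb E\Big[\frac1{4D}\sum_j(v_j-t\sigma_j)^2\ \Big|\ \text{data}\Big]\ge\frac{t^2}{32}. \tag{13}
$$

### C.2 Proof of Theorem 3

(a) Let $p$ solve (2). Take $z=0$, $b=q(p)=\omega_n$ and $D=\lceil4np\rceil$. With $m_0=np/b$, we have $b=r(m_0)$ and $D\le4bm_0+1$. If $m\le m_0$, then $b\le r(m)$. If $m>m_0$, then $D/m\le5r(m)$. By Lemma 6, the loss $\ell/55$ satisfies Assumptions A and B with $L=2$.

Under $P_{p,\sigma}$, reweighting $\mathcal X\setminus\{*\}$ uniformly to total mass $q(p)=b$ gives

$$
\mathcal R_f(t,v;P_{p,\sigma})\ge b\Big[(1-t)^2+\tfrac34t+\frac1{4D}\sum_j(v_j-t\sigma_j)^2\Big],
$$

with equality when $v=t\sigma$. Note that $(1-t)^2+\frac34t=(t-\frac58)^2+\frac{39}{64}$. By (13), the conditional expected excess risk on $\mathcal E$ is at least

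$$
b\big[(t-\tfrac58)^2+t^2/32\big]\ge b/85 .
$$

Since $\mathbb P(\mathcal E)\ge\frac12$, part (a) follows after rescaling.

(b) Let $p_0$ be as in (4), and set $p_1=p_0\big(1-\frac12\sqrt{(1-p_0)/n}\big)$. Take $D=1$, $z=1$ and

$$
b=1-q(p_1)\ge\frac1{2k_*}\sqrt{\frac{1-p_0}n},
$$

where the inequality follows from (4). By Lemma 6, the loss $\ell/11$ satisfies Assumptions A and B for every rate.

For $i\in\{0,1\}$, let $P^{(i)}$ put mass $p_i$ on $*$ and the rest on the point $(1,0)$. The loss at $*$ is always the larger of the two, so

$$
\mathcal R_f(t,v;P^{(i)})=b(1-t)^2+q(p_i)+(1-q(p_i))\big(\tfrac34t+\tfrac14v_1^2\big).
$$

The two excess risks are at least $b(1-t)^2$ and $b(t-\frac58)^2$, and their sum is at least $9b/128$.

The Kullback–Leibler divergence of $P^{(1)}$ from $P^{(0)}$ is at most $(p_0-p_1)^2/(p_0(1-p_0))\le1/(4n)$. By Pinsker's inequality, the $n$-fold products are within total variation $\frac12$. One of the two expected excess risks is therefore at least $9b/512$, and rescaling proves part (b). ∎

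### C.3 Proof of Proposition 1

Given $Q$, let $P=\alpha Q+(1-\alpha)\delta_{x_0}$. Then $\mathcal R_f(\theta;P)=Q\ell_\theta$, because $Q$ is feasible and no feasible distribution has risk above $P\ell_\theta/\alpha$.

Suppose we have $\lceil2\alpha n\rceil$ observations from $Q$. Toss $n$ Bernoulli$(\alpha)$ coins, conditioned on at most $2\alpha n$ successes. Fill the successful positions with our observations and the other positions with $x_0$, and run any robust estimator on the result. The conditioning event has probability at least $\frac12$, so conditioning at most doubles the expected excess risk. By convexity, averaging the output over the coins gives a deterministic estimator that is no worse. ∎

### C.4 Proof of Theorem 4

Since $f(0)<\infty$ and $f$ is continuous at $1$, there is $p\in(0,\frac14]$, depending only on $f$ and $\rho$, such that

$$
sf(0)+(1-s)f\Big(\frac1{1-s}\Big)\le\rho\qquad\text{for all }s\in[0,2p].
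$$

Thus the ball can remove all mass from any event of probability at most $2p$.

Take $D=n$ and $z=\frac34$. Choose $m_0$ with $m_0r(m_0)\ge D$, and set $b=r(m_0)$. Then $\min(b,D/m)\le r(m)$ for every $m$. By Lemma 6, the loss $\ell/11$ satisfies Assumptions A and B with $L=2$.

Sample from $P_{p,\sigma}$ with $\sigma$ uniform. On $\mathcal E$, the point mass at $*$ belongs to the empirical ball, so

$$
\mathcal R_f(t,v;P_n)\ge\tfrac34+b(1-t)^2 .
$$

The parameter $(1,\sigma)$ has loss exactly $\frac34$ on the support of $P_{p,\sigma}$. Hence, on $\mathcal E$, every plug-in minimizer has $t=1$.

The robust risk is at least the average loss. By (13), the conditional expectation of $\mathcal R_f(\widehat\theta_n;P_{p,\sigma})$ on $\mathcal E$ is therefore at least $\frac34+p/32$, while the optimal value is at most $\frac34$. The expected excess risk is at least $p/64$, and rescaling gives the theorem with $c_{f,\rho}=p/704$. ∎
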